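\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}
\newcommand{\ee}{\mathbf e}
\newcommand{\cC}{\mathcal C}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Critical damping exponents for boundary controllability of the plate equation on a solid cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the Dirichlet Laplacian on the cylinder $(0,L)\times D$, with $D$ the unit disk, and let $0<\al<1$, $0<\rho<2$. We study the hinged plate equation
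$$u_{tt}+A^2u+\rho A^\al u_t=0$$
with Dirichlet or moment control on the lateral boundary. We prove that it is null controllable from every nonempty open part of the lateral boundary, in every time, if and only if $\al>\al_L$. Here $\al_L=1/3$ if $\pi^2/L^2+\pi^2b_1^2=b_2^2$ for some rational numbers $b_1,b_2$, and $\al_L=1/4$ otherwise. For instance, $\al_L=1/3$ for $L=\pi$, and $\al_L=1/4$ for $L=1$. When $\al=\al_L$, every such control region works in large time, and some have a positive minimal time. When $\al<1/4$, null controllability fails in every time as soon as the closure of the control region misses one circle $\{x_0\}\times S^1$.
\end{abstract}

\section{Introduction}

Let $D\subset\mathbb R^2$ be the unit disk, let $L>0$, and let $\Omega=(0,L)\times D$, with cylindrical coordinates $(x,r,\theta)$. Let $\Gamma_1$ be a nonempty open subset of the lateral boundary $(0,L)\times S^1$, and put $\Sigma_1=\Gamma_1\times(0,T)$. We write $A$ for the positive Dirichlet Laplacian on $\Omega$, and $X^p$ for the domain of $A^{p/2}$, with $X^{-p}$ its dual.

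For $0<\al<1$ and $0<\rho<2$, consider the structurally damped plate
\begin{align}
u_{tt}+A^2u+\rho A^\al u_t&=0 &&\text{on }\Omega\times(0,T),\label{plate}\\
u=\mathbf 1_{\Gamma_1}f,\qquad \Delta u&=\mathbf 1_{\Gamma_1}g &&\text{on }\pa\Omega\times(0,T),\\
u(\cdot,0)=u^0,\qquad u_t(\cdot,0)&=u^1.\label{init}
\end{align}
Only one control is active. For Dirichlet control, $g=0$, $f\in L^2(\Sigma_1)$, and the state space is $X^{-1}\times X^{-3}$. For moment control, $f=0$, $g\in L^2(\Sigma_1)$, and the state space is $X^1\times X^{-1}$. The system is \emph{null controllable in time $T$} if every initial state can be brought to rest at time $T$. The two control problems are equivalent (Section \ref{s21}), so each statement below covers both.

Avdonin and Edward \cite{AE} study this system with a small control region in three settings: rectangles with $\al<1$, the disk with $\al<1/2$, and products $(0,\pi)\times M$ with $\al=1$. On rectangles and on the disk, their statements allow $\al$ to be arbitrarily small. This suggests asking what happens on the product of an interval and a disk: how much damping is needed for an arbitrarily small control region to suffice? It turns out that a definite amount is needed, and that it depends on the arithmetic of $L$.

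Call $L$ \emph{resonant} if there are rational numbers $b_1$ and $b_2>0$ with
\begin{equation}\label{res}
\frac{\pi^2}{L^2}+\pi^2b_1^2=b_2^2,
\end{equation}
and set
$$\al_L=\begin{cases}1/3,& L\text{ resonant},\\ 1/4,&\text{otherwise.}\end{cases}$$
The resonant lengths form a countable dense set, which contains the positive rational multiples of $\pi$. No algebraic length is resonant, because $\pi$ is transcendental.

\begin{thm}\label{pos}
Let $0<\al<1$ and $0<\rho<2$. Let $\Gamma_1$ be any nonempty open subset of the lateral boundary.

A) If $\al>\al_L$, then \eqref{plate}--\eqref{init} is null controllable in every time $T>0$.

B) If $\al=\al_L$, then it is null controllable in every sufficiently large time.
\end{thm}

The obstructions to controllability are carried by curves $Z\subset[0,L]\times S^1$ of two kinds.
\begin{itemize}
\item \emph{A circle} $Z=\{x_0\}\times S^1$, with $0\le x_0\le L$. In this case put $\al_Z=1/4$.
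\item \emph{A family of helices}, when $L$ is resonant. Take $b_1,b_2$ as in \eqref{res}, positive integers $p,q$ with $q=pb_2$ and $pb_1+q/2\in\bZ$, and a real number $\theta_0$. Let $Z$ be the set where
\begin{equation}\label{Z}
q\theta\pm p\pi x/L\equiv\theta_0 \pmod{2\pi}
\end{equation}
for one of the two signs. In this case put $\al_Z=1/3$.
\end{itemize}
For $L=\pi$ one may take $b_1=0$, $b_2=1$, $p=q=2$.

\begin{thm}\label{neg}
Let $0<\al<1$ and $0<\rho<2$. Let $Z$ be as above, and suppose that $\overline{\Gamma_1}\cap Z=\emptyset$.

A) If $\al<\al_Z$, then \eqref{plate}--\eqref{init} is not null controllable in any time.

B) If $\al=\al_Z$, then it is not null controllable in sufficiently small time.
\end{thm}

\begin{cor}
Let $0<\al<1$ and $0<\rho<2$. The system is null controllable from every nonempty open subset of the lateral boundary in every time if and only if $\al>\al_L$. It is null controllable from every such subset in some time, depending on the subset, if and only if $\al\ge\al_L$.
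\end{cor}

Thus, for $L=1$, any small patch controls the plate when $\al>1/4$, whereas the whole lateral boundary minus a thin ring does not when $\al<1/4$.

The exponents have a simple origin. The eigenvalues of $A$ are indexed by a three-dimensional lattice. Near the level $k^2$ there are lattice lines along which the eigenvalue varies like $z^3/k$, and for resonant $L$ there are lines along which it varies like $z^4/k^2$. A packet of about $k^{1/2}$, respectively $k^{2/3}$, consecutive modes on such a line hardly disperses, and its boundary trace can be made exponentially small in the number of modes. This competes with the damping factor $\exp(-\rho Tk^{2\al}/2)$. The main work is to show that no combination of modes does better than these packets.

After a review of earlier work, Section 2 sets up the spectrum, the observability inequality, and a measure of the cost of biorthogonal functions. Section 3 estimates this cost. Theorem \ref{pos} is proved in Section 4 and Theorem \ref{neg} in Section 5. The facts on Bessel functions are proved in the appendix.

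\subsection{Literature review}

Structural damping goes back to Chen and Russell \cite{CR}. Miller \cite{M} proved null controllability from any interior open set for $1/2<\al<3/2$, and, for $\al=1$, from a whole end face of a product domain. The lower limit $1/2$ comes from the Lebeau--Robbiano spectral inequality, which takes no account of dispersion. For the fractional heat equation, where there is no dispersion, Koenig \cite{Ko} showed that null controllability does fail below this exponent. For beams, small values of $\al$ are treated in \cite{AEI,AE2}. In all of Theorem \ref{neg}, and in the range $\al_L\le\al\le1/2$ of Theorem \ref{pos}, we are below Miller's range. We know of no earlier example of a domain whose critical damping exponent has been shown to lie strictly between $0$ and $1/2$.

The closest work is \cite{AE}, from which we take the model, the state spaces and the Fourier approach. There, the passage to a small control region uses a lower bound, with polynomial weights, for the norm of an arbitrary Fourier series on a subinterval or subrectangle. We cannot use this bound: as stated, it fails for a nonzero function supported outside that set. Our argument separates frequencies in space and time jointly. It also gives null controllability on the disk from any arc for all $0<\al<1$; see Remark 2. We do not consider control on the end faces, or the growth of the cost as $T\to0$.

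Without damping, observability from small sets was proved on rectangles by Jaffard \cite{J} and by Tenenbaum and Tucsnak \cite{TT}, and on the disk, from any boundary arc, by Anantharaman, L\'eautaud and Maci\`a \cite{ALM}. Anantharaman, Fermanian-Kammerer and Maci\`a \cite{AFM} treat integrable Hamiltonians with definite Hessian, and give examples on tori where solutions concentrate when the Hessian is indefinite. This is the qualitative mechanism behind Theorem \ref{neg}. Those works do not determine a subexponential rate of concentration, which is what the damped problem requires.

Several ideas in the proofs are classical. Splitting a multidimensional spectrum into sets with large gaps is due to Kahane \cite{Ka}. Products of sine factors are standard in the construction of biorthogonal families; see for example \cite{SAI}. Sorting frequencies into simple and double resonances, and measuring the flatness of a Hamiltonian along resonant directions, follows the pattern of Nekhoroshev's theory \cite{N}.

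\section{Spectrum, duality, and the cost of biorthogonal functions}

\subsection{Spectrum and duality}\label{s21}

Put $a=\pi/L$, and let $j_{\nu,s}$ be the $s$-th positive zero of $J_\nu$. For $n,s\in\bN$, $m\in\bZ$ and $j=j_{|m|,s}$, the functions
\begin{equation}\label{eig}
\f=\sqrt{\frac2{\pi L}}\,\sin(anx)\,e^{im\theta}\,\frac{J_m(jr)}{J_m'(j)}
\end{equation}
form an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\om=a^2n^2+j^2>1$. On the lateral boundary,
\begin{equation}\label{trace}
\pa_r\f=\sqrt{2/(\pi L)}\;j\,\sin(anx)\,e^{im\theta}.
\end{equation}

We adopt the weak formulation of \cite{AE}, in which the damping contributes no boundary term. That is, $u=\sum u_\f(t)\f$ is a solution if it has the prescribed initial data and
\begin{equation}\label{modal}
u_\f''+\rho\om^\al u_\f'+\om^2u_\f=\int_{\Gamma_1}(g-\om f)\,\overline{\pa_r\f}\qquad\text{for every }\f .
\end{equation}
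The map $u\mapsto -Au$ turns a solution with moment control into a solution with the same function as Dirichlet control. So the two problems are equivalent.

The characteristic roots of \eqref{modal} are $\la^\pm(\om)=i\mu(\pm\om)$, where
$$\mu(\tau)=\tau\sqrt{1-\tfrac{\rho^2}4|\tau|^{2\al-2}}+i\,\tfrac\rho2|\tau|^\al,\qquad |\tau|\ge1 .$$
With $c_0=1-\rho^2/4$, differentiation gives
\begin{equation}\label{mu}
|\Re\mu(\tau)-\Re\mu(\tau')|\ge c_0|\tau-\tau'|,\qquad |\Im\mu(\tau)-\Im\mu(\tau')|\le|\tau-\tau'|^\al .
\end{equation}
Consider the finite sums
$$w=\sum_\f\big(c_\f^+e^{\la^+(\om)t}+c_\f^-e^{\la^-(\om)t}\big)\f .$$
For fixed $(n,m)$, the numbers $\mu(\pm\om)$ lie in the closed upper half-plane and have uniformly separated real parts, by \eqref{mu} and Lemma \ref{bes} below. Hence Parseval's formula in $(x,\theta)$ and the Carleson embedding theorem in $t$ give
$$\int_{\Sigma_1}|\pa_rw|^2\le C_T\sum\om\,(|c_\f^+|^2+|c_\f^-|^2).$$
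By transposition, \eqref{plate}--\eqref{init} is well posed in the stated spaces. By the usual duality \cite[Section 11.2]{TW}, null controllability in time $T$ is equivalent to the inequality
\begin{equation}\label{obs}
\sum_\f\om\,(|c_\f^+|^2+|c_\f^-|^2)\,e^{-\rho T\om^\al}\le C\int_{\Sigma_1}|\pa_rw|^2
\end{equation}
for all such finite sums.

\subsection{Zeros of Bessel functions}

For $|m|<K$, set
$$\beta=\arccos(m/K),\qquad \Phi(m,K)=K\sin\beta-m\beta .$$
The function $\Phi$ is homogeneous of degree one, with $\Phi_K=\sin\beta$ and $\Phi_m=-\beta$. For $m\ge0$ we have
\begin{equation}\label{Phi}
\tfrac13K\sin^3\beta\le\Phi\le K\sin^3\beta .
\end{equation}

\begin{lemma}\label{bes}
Let $m\ge0$ and $s\ge1$ be integers.

i) We have $0\le\Phi(m,j_{m,s})-\pi(s-\frac14)\le 1/s$. In particular, the values of $\Phi$ at two zeros of different ranks $s$ differ by more than $2$, and $j_{m,s+1}-j_{m,s}>2$.

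ii) If $m'>m\ge1$, then
$$m'^2-m^2\le j_{m',s}^2-j_{m,s}^2\le(m'^2-m^2)\,j_{m,s}^2/m^2 .$$

iii) The function $\nu\mapsto j_{\nu,s}^2$ is convex on $[0,\infty)$.
\end{lemma}

Part iii) is a theorem of Elbert and Laforgia \cite{EL}. Parts i) and ii) are proved in the appendix.

\subsection{The cost of a set of frequencies}

Define the frequency set
$$\Lambda=\big\{(n,m,\pm(a^2n^2+j_{|m|,s}^2)):\ n\in\bZ\setminus\{0\},\ m\in\bZ,\ s\in\bN\big\}.$$
For $\xi=(n,m,\tau)\in\Lambda$, put $\hat\xi=(n,m,\mu(\tau))$. Distances are taken in the maximum norm, so distinct points of $\Lambda$ are at distance at least $1$.

For $0<\delta\le1$, let $\mathcal F_\delta$ be the class of functions $F(\zeta)=\int e^{i\zeta\cdot z}\,d\nu(z)$, $\zeta\in\mathbb C^3$, where $\nu$ is a complex measure on $[-\delta,\delta]^3$. Let $\|F\|$ be the total variation of $\nu$. Given $\xi_0=(n_0,m_0,\tau_0)\in\Lambda$, the \emph{cost} of a finite set $E\subset\Lambda$ is
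$$\cC_\delta(E)=\inf\big\{\log\|F\|:\ F\in\mathcal F_\delta,\ F(0)=1,\ F(\hat\xi-\hat\xi_0)=0\text{ for }\xi\in E\setminus\{\xi_0\}\big\}.$$
Multiplying functions shows that
\begin{equation}\label{sub}
\cC_{\delta+\delta'}(E\cup E')\le\cC_\delta(E)+\cC_{\delta'}(E').
\end{equation}

Fix $\sigma$ with $\max(\al,1/3)<\sigma<1$. For each $\delta$, let $\phi\in\mathcal F_\delta$ be the transform of a cutoff function with integral $1$ and Gevrey order less than $1/\sigma$. By \eqref{mu},
\begin{equation}\label{gev}
\phi(0)=1,\qquad|\phi(\hat\xi-\hat\xi')|\le C\exp(-c|\xi-\xi'|^\sigma)\quad\text{for }\xi,\xi'\in\Lambda .
\end{equation}

\begin{lemma}\label{cost}
The following hold with constants independent of $\xi_0$ and $E$.

i) Let $\ell$ be a nonzero linear form in $(n,m)$ with integer coefficients. If $\ell$ takes at most $P$ values on $E$, all different from $\ell(\xi_0)$, then $\cC_\delta(E)\le C_{\delta,\ell}P$.

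ii) $\cC_\delta(E)\le C_\delta\,\#E$.

iii) There is $N_\delta$ such that $\cC_\delta(E)\le C_\delta$ whenever all mutual distances in $E$ exceed $N_\delta$.
\end{lemma}

\noindent\textbf{Proof:} Write $\sinc z=(\sin z)/z$. Let $z_1,\dots,z_P$ be complex numbers with $|z_l|\ge cl$, and consider
$$\prod_{l=1}^P\Big[\Big(1-\frac z{z_l}\Big)\sinc\frac{\delta z}P\Big].$$
The $l$-th factor is the transform of a measure on $[-\delta/P,\delta/P]$ with variation at most $1+P/(\delta|z_l|)\le CP/l$. So the product is the transform of a measure on $[-\delta,\delta]$ with variation at most $C^PP^P/P!\le e^{C'P}$. Substituting $z=\ell(\zeta)$, with a smaller $\delta$, gives i).

For ii), apply i) to the points with $n\ne n_0$, and then to those with $m\ne m_0$. For the remaining points, use the same product with $z=\zeta_3$, which \eqref{mu} allows. Then apply \eqref{sub}.

For iii), by ii) and \eqref{sub} we may discard the one point of $E$, if any, within distance $N_\delta/2$ of $\xi_0$. Let $E'=E\cup\{\xi_0\}$. Consider the matrix $(\phi(\hat\xi-\hat\xi'))_{\xi,\xi'\in E'}$ on $\ell^1(E')$ with the weight $\exp|\xi-\xi_0|^\al$. By \eqref{gev}, it is within $1/2$ of the identity if $N_\delta$ is large. So there is a vector $(b_{\xi'})$ of weighted norm at most $2$ such that
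$$F(\zeta)=\sum b_{\xi'}\,\phi(\zeta+\hat\xi_0-\hat\xi')$$
takes the required values. By \eqref{mu}, $\|F\|\le2\|\phi\|$. $\Box$

\section{The cost of a ball}

Put $\gamma=2\al_L$, so that $\gamma$ is $1/2$ or $2/3$. Let
$$k=|\tau_0|^{1/2},\qquad B=B(\xi_0,R)=\{\xi\in\Lambda:|\xi-\xi_0|\le R\}.$$

\begin{prop}\label{ball}
Let $(\xi_0,R)$ run through a sequence with $k\to\infty$, $R/k^\gamma\to\infty$ and $R\le k^\gamma\log k$. Then $\cC_\delta(B)=o(R)$ for every $\delta$.
\end{prop}

The proof occupies this section. We suppress the index of the sequence. The symbol $o(\cdot)$ and the word ``eventually'' refer to that index, and are uniform over the points under consideration.

\subsection{Negligible sets}

Call a sequence of sets $E\subset B$ \emph{negligible} if $\cC_\delta(E)=o(R)$ for every $\delta$. To prove that $E$ is negligible we may pass to subsequences, since it suffices to find a negligible subsequence of each subsequence.

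An \emph{$N$-neighbor} of $\xi$ is a point $\xi'\ne\xi$ with $|\xi'-\xi|\le N$. Its \emph{direction} is $\ee=(p,q)=(n'-n,m'-m)$. We use four rules.
\begin{enumerate}
\item[(N1)] Subsets and finite unions of negligible sets are negligible. So is any set with $o(R)$ points.
\item[(N2)] If a fixed form $\ell$ takes $o(R)$ values on $E$, and $E\cap\{\ell=\ell(\xi_0)\}$ is negligible, then $E$ is negligible.
\item[(N3)] Suppose there is $P$ with the following property. For every $N$ there is a negligible set outside which, eventually, each point of $E$ has at most $P$ $N$-neighbors in $E$. Then $E$ is negligible.
\item[(N4)] Suppose $E_\ep$ increases as $\ep$ decreases, and is negligible for each fixed $\ep>0$. Then $E_\ep$ remains negligible when $\ep\to0$ sufficiently slowly along the sequence.
\end{enumerate}
Rules (N1) and (N2) follow from \eqref{sub} and Lemma \ref{cost}, and (N4) is a diagonal argument. For (N3), take $N=N_{\delta/(2P+2)}$. Greedy coloring divides the nonexceptional points into $P+1$ classes with mutual distances greater than $N$, and Lemma \ref{cost} iii) applies to each class.

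The case $P=0$ of (N3) will be used repeatedly: \emph{it suffices to show, for each fixed $N$, that the points of $E$ having an $N$-neighbor in $E$ form a negligible set.}

The rules and the set $\Lambda$ are invariant under changes of sign of the coordinates. So we assume $\tau_0>0$ and consider only the part of $B$ where $n>0$ and $m\ge0$. For a point of this part, we write
$$K=\sqrt{\tau-a^2n^2}=j_{m,s},\qquad\beta=\arccos(m/K).$$

\begin{lemma}\label{planes}
If $n$ takes $o(R)$ values on $E$, then $E$ is negligible.
\end{lemma}

\noindent\textbf{Proof:} By (N2), we may suppose $n=n_0$ on $E$. Then $K^2$ lies in an interval of length $2R$, so $K$ lies in an interval of length $\sqrt{2R}$. In particular, each value of $m$ occurs $O(\sqrt R)$ times. By (N2) and (N3), it suffices to show that $m$ takes $O(\sqrt R)$ values on the points that have an $N$-neighbor.

Let $\xi,\xi'$ be $N$-neighbors, with $m$ larger than a constant depending on $N$, and let $q=m'-m$. Since $|K^2-K'^2|\le N$, Lemma \ref{bes} ii) shows that $s\ne s'$. So the values of $\Phi$ differ by more than $2$, while $|K-K'|\le N/K$. It follows that $|q|\beta\ge1$ somewhere on the segment from $(m,K)$ to $(m',K')$. Hence $q\ne0$, and $\beta\ge1/(2N)$ on the whole segment.

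By \eqref{Phi}, $s\asymp s'\asymp K$. Lemma \ref{bes} i) now gives $q\beta\in\pi\bZ+O(1/K)$. Therefore $m=K\cos\beta'+O(1)$, where $\beta'$ belongs to a finite set depending on $N$. This allows $O(\sqrt R)$ values of $m$. $\Box$

\subsection{The phase function}

For real $(n,m,\tau)$ with $K=\sqrt{\tau-a^2n^2}>|m|$, set
$$S(n,m,\tau)=\Phi(m,K),\qquad v=\frac{a^2n}K,\qquad W=\sqrt{a^2+v^2}=\frac{a\sqrt\tau}K .$$
At the points of $\Lambda$ under consideration, $S=\pi(s-\frac14)+O(1/s)$. We have
\begin{equation}\label{first}
S_n=-v\sin\beta,\qquad S_m=-\beta,\qquad S_\tau=\frac{\sin\beta}{2K}.
\end{equation}
For $\ee=(p,q)$, write $\pa_\ee=p\pa_n+q\pa_m$, and define
$$G=\pa_\ee S=-(q\beta+pv\sin\beta),\qquad y=\frac{q+pv\cos\beta}{W\sin\beta}.$$
Direct differentiation gives $\pa_\ee K=-pv$, $\pa_\ee v=pW^2/K$ and $\pa_\ee\beta=-Wy/K$. From these we obtain the three identities on which the proofs rest:
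\begin{equation}\label{ids}
\pa_\ee G=\frac{W^2\sin\beta}K\,(y^2-p^2),\qquad
\pa_mG=\frac{Wy}K,\qquad
\pa_\ee y=\frac WK\,(y^2+p^2)\cot\beta .
\end{equation}

\subsection{The main region}

\begin{lemma}\label{main}
For each fixed $\ep>0$, the set $B_\ep$ of points of $B$ with $K^2\ge\ep kR$ and $\beta\ge\ep$ is negligible.
\end{lemma}

\noindent\textbf{Proof:} Divide the range of $(n,m)$ into a fixed number of squares of side $\ep'R$. By (N1), we may restrict $B_\ep$ to one of them, and all neighbors below are taken in this restricted set. Let $\Pi$ be the concentric square of twice the side.

On $\Pi\times[\tau_0-2R,\tau_0+2R]$, the quantity $K^2$ varies by $O(\ep'kR+R)$, and $m$ varies by $O(R)=o(K)$. So we can fix $\ep'$ so small that, on this set, $K$ is constant up to a factor $2$, $\beta\ge\ep/2$, and $\beta$ varies by less than $1/10$. Let $V$ be one of the values of $k/K$ there. Then $W\asymp V\ge c$. Since $K^2\ge c\,kR$ and $k=o(R^2)$,
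\begin{equation}\label{scales}
V^2=o(R),\qquad V^3=o(K),\qquad RV=O(K).
\end{equation}
By the homogeneity of $\Phi$,
\begin{equation}\label{symb}
|\pa_n^{i_1}\pa_m^{i_2}\pa_\tau^{i_3}S|\le CK\,(V/K)^{i_1}K^{-i_2}K^{-2i_3}.
\end{equation}
We also have $y=O(1)$ and $\pa_my=O(1/K)$.

Suppose $\xi$ has an $N$-neighbor $\xi'$ with direction $\ee$. Eventually $\ee\ne0$, because points with the same $(n,m)$ are at distance at least $K$. Since $s\asymp K$, we have $S(\xi')-S(\xi)\in\pi\bZ+O(1/K)$. By \eqref{scales} and \eqref{symb}, each of the following changes alters this difference by $O(1/K)$: replacing $\tau'$ by $\tau$; then replacing $\tau$ by $\tau_0$ in both terms; then replacing the difference by the derivative at the midpoint. From now on all functions are evaluated at $\tau=\tau_0$. We have shown that
\begin{equation}\label{reson}
G(z)\in\pi\bZ+O(1/K),\qquad z=(n,m)+\ee/2 .
\end{equation}

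\emph{Step 1: double resonances.} We claim that, for each $N$, the points with two $N$-neighbors in independent directions form a negligible set.

At such a point, $\ee\cdot\nabla S\in\pi\bZ+O(V^2/K)$ for two independent vectors $\ee$, where $\nabla$ is the gradient in $(n,m)$. Let $d$ be their determinant. By \eqref{first}, both $\beta$ and $v\sin\beta$ lie in $\frac\pi d\bZ+O(V^2/K)$. So $v$ is within $O(V^3/K)$ of one of $O(V)$ numbers. Now $v$ depends only on $n$, and $\pa_nv\asymp V^2/K$. Hence $n$ takes $O(V^2)=o(R)$ values, and Lemma \ref{planes} proves the claim.

\emph{Step 2: nondegenerate simple resonances.} By (N3), it is enough to fix $N$ and $\ee\neq0$, and to prove that the set $E$ of points with an $N$-neighbor in direction $\ee$ is negligible. For $\eta>0$, let $E_\eta\subset E$ be the subset where $|K\pa_\ee G(z)|\ge\eta$.

Let $N'\ge N$. By Step 1, if $\xi\in E_\eta$ lies outside a negligible set, then all its $N'$-neighbors project onto the line through $(n,m)$ parallel to $\ee$. On a bounded part of this line, $G$ varies by $o(1)$. Also $|\pa_\ee G|\ge\eta/(2K)$ there, because $\pa_\ee^2G=O(V^3/K^2)=o(1/K)$. So \eqref{reson} confines the neighbors that belong to $E$ to a segment of length $C/\eta$, with $C$ independent of $N'$. By (N3), $E_\eta$ is negligible.

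By (N4), it remains to treat a subset $E_*\subset E$ on which $K\pa_\ee G(z)=o(1)$. We may assume that $E_*$ is nonempty, and we identify its points with the midpoints $z$.

\emph{Step 3: the two kinds of degeneracy.} If $p=0$, then $K\pa_\ee G=q^2/\sin\beta\ge1$. So $p\ne0$. By \eqref{ids}, after splitting $E_*$ in two, we have
$$y=y_0+o(V^{-2})\ \text{ on }E_*,\qquad y_0\in\{p,-p\}.$$
After passing to a subsequence, one of the following holds:
\begin{itemize}
\item[(a)] $\cot\beta\ge c>0$ on $\Pi$;
\item[(b)] $V$ is bounded, and $\beta\to\pi/2$ uniformly on $\Pi$.
\end{itemize}
Indeed, if $V$ is bounded, then $\beta$ varies by $o(1)$ on $\Pi$. If $V\to\infty$, then $y=p\cot\beta+o(1)$, so $\beta\to\pi/4$ on $E_*$, and (a) holds.

In case (b) we may assume $v\to v_\infty$. Passing to the limit in $y^2=p^2+o(1)$ and in \eqref{reson} gives
$$q^2=p^2(a^2+v_\infty^2),\qquad q\pi/2+pv_\infty\in\pi\bZ .$$
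So $q\neq0$, $v_\infty$ is a rational multiple of $\pi$, and \eqref{res} holds. \emph{Thus case (b) occurs only if $\gamma=2/3$.}

\emph{Step 4: $E_*$ lies on few lines.} Let $z,z'\in E_*$, and write $z'-z=t\ee+(0,u)$, so that $t,u=O(R)$. We claim that
\begin{equation}\label{seg}
|t|V/K=o(1),\qquad |y-y_0|\le C|u|/K+o(V^{-2})\ \text{ on the segment }[z,z'].
\end{equation}
In case (a), $\pa_\ee y\asymp V/K$ and $\pa_my=O(1/K)$ on $\Pi$. Hence $|t|V/K\le C|u|/K+o(V^{-2})$, and \eqref{seg} follows. In case (b), \eqref{seg} holds because $V\asymp1$ and $y$ varies by $O(R/K)=o(1)$ on $\Pi$.

By \eqref{ids} and \eqref{seg}, on the segment $\pa_mG$ has constant sign and is of size $V/K$, while
$$|t\,\pa_\ee G|=o(|u|V/K)+o(R/K).$$
Consequently
$$c|u|V/K-o(R/K)\le|G(z')-G(z)|\le C|u|V/K+o(R/K).$$
The right side is bounded, by \eqref{scales}. So only a bounded number of multiples of $\pi$ occur in \eqref{reson}. Splitting $E_*$ again, we may assume that only one occurs. Then
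\begin{equation}\label{same}
|G(z')-G(z)|\le C/K\qquad\text{for }z,z'\in E_* ,
\end{equation}
and hence $u=o(R)$. Thus the form $\ell=qn-pm$ takes $o(R)$ values on $E_*$.

\emph{Step 5: each line carries few points.} Divide the points of $E_*$ on a line $\ell=\text{const}$ into two classes, according to the sign of $y-y_0$. Let $z$ and $z'=z+t\ee$, with $t>0$, belong to the same class.

On the segment between them $m\ge0$, so $y$ is monotone, by \eqref{ids}. Therefore $y-y_0$ is $o(1)$ and keeps its sign there. Then $\pa_\ee G$ keeps its sign too, and $|\pa_\ee G|\ge c|y-y_0|/K$.

In case (a), $\pa_\ee y\ge c/K$, so $|y-y_0|\ge ct/K$ on one half of the segment. By \eqref{same}, $ct^2/K^2\le C/K$. Hence $t=O(K^{1/2})$.

In case (b), $\pa_\ee y\ge cm/K^2$, where $m\ge0$ is affine along the segment with slope $q\ne0$. So $|y-y_0|\ge ct^2/K^2$ on one half of the segment. By \eqref{same}, $ct^3/K^3\le C/K$. Hence $t=O(K^{2/3})$.

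In both cases $t=O(k^\gamma)=o(R)$. Each $(n,m)$ carries at most one point of our set, since $R=o(K)$. So the line carries $o(R)$ points, and $E_*$ is negligible by (N2). $\Box$

\subsection{Axial and whispering gallery modes}

By Lemma \ref{main} and (N4), we can let $\ep\to0$ so slowly that $B_\ep$ is negligible, $\ep R^2/k\to\infty$, and $\ep k/R\to\infty$.

Where $K^2<\ep kR$, we have $a^2n^2=\tau_0+O(\ep kR+R)$. So $n$ takes $O(\ep R+1)$ values there, and these points are negligible by Lemma \ref{planes}.

It remains to treat the set $B'$ where $K^2\ge\ep kR$ and $\beta<\ep$, which we may assume nonempty. On $B'$ we have $R=o(K)$ and $K\sim m\sim m_0$. Put $V=k/m_0$, so that $W\asymp V$ and $V^2=o(R)$. Neighbors are now taken in $B'$, and again they eventually have nonzero direction.

Suppose two points of $B'$ at bounded distance have the same rank $s$. By Lemma \ref{bes} ii),
$$a^2(n'^2-n^2)+(m'^2-m^2)(1+o(1))=O(1).$$
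Dividing by $2K$, we get
\begin{equation}\label{gal}
pv+q=o(1).
\end{equation}
After passing to a subsequence, there are two cases.

\medskip
\emph{Case 1: $V$ is bounded.} We may assume that $v\to v_\infty$ uniformly on $B'$. For points at bounded distance, $K'-K=O(1)$. Since $\nabla\Phi=O(\ep)$ on the convex cone $\{0<\beta<\ep\}$, their values of $\Phi$ differ by $o(1)$. So they have the same rank, and \eqref{gal} eventually forces $pv_\infty+q=0$. Thus all directions of neighbors are parallel, and have $p\ne0$.

Fix $N$ and $\ee$, and let $E$ be the set of points with an $N$-neighbor in direction $\ee$. For $\xi\in E$, put
$$\om(t)=a^2(n+tp)^2+j_{m+tq,s}^2 .$$
An $N'$-neighbor of $\xi$ in $E$ corresponds to a value of $t$ with $|\om(t+1)-\om(t)|\le N$, and this inequality also holds at $t=0$. By Lemma \ref{bes} iii), the function $\om(t+1)-\om(t)$ increases with slope at least $2a^2$. So $|t|\le N/a^2$, whatever $N'$ is. By (N3), $E$ is negligible, and by (N3) again, so is $B'$.

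\medskip
\emph{Case 2: $V\to\infty$.} Now $v\asymp V$ and $n\asymp k$. On the subset where $K-m\le R$, the number $K$ lies in an interval of length $3R$. So $n$ takes $O(R/V+1)$ values there, and we discard this subset by Lemma \ref{planes}.

On the rest, $K\beta^2\ge cR$. A bounded change of $(n,m,\tau)$ changes $K-m$ by $O(V)=o(R)$, so it changes $K$ and $\beta$ by factors $1+o(1)$. At a given point $\xi$, put
$$h=\frac{V^2}{K\beta}=o(\beta).$$
By \eqref{first} and \eqref{ids}, on any fixed bounded neighborhood of $\xi$,
$$\nabla S=O(V\beta),\qquad \nabla^2S=O(h),\qquad S_\tau=o(h),\qquad \pa_\ee^2S\ge ch\ \text{ if }p\ne0,$$
for each fixed integer vector $\ee=(p,q)$.

Suppose $\xi$ has an $N$-neighbor. Since \eqref{gal} is now impossible, the two ranks differ, so the values of $S$ differ by more than $2$. Hence $V\beta\ge c_N$, and by \eqref{Phi},
$$\frac1s\le\frac C{K\beta^3}=\frac{Ch}{(V\beta)^2}\le C_Nh .$$
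Let $N'\ge N$. It follows that, eventually, $\xi$ and each of its $N'$-neighbors $\xi'$ satisfy
\begin{equation}\label{near}
\operatorname{dist}\big(S(n',m',\tau),\,\pi(\bZ-\tfrac14)\big)\le C_Nh ,
\end{equation}
with $C_N$ independent of $N'$. In particular, the direction $\ee'=(p',q')$ of each such neighbor satisfies $\ee'\cdot\nabla S(\xi)\in\pi\bZ+o(\beta)$.

If two of these directions were independent, or one had $p'=0$, we would get $d\beta\in\pi\bZ+o(\beta)$ for a bounded nonzero integer $d$. This is impossible, since $\beta\to0$. So all $N'$-neighbors project onto one line $(n,m)+t\ee$, where $\ee$ is primitive, $|\ee|\le N$, and $p\ne0$.

Let $t_1<t_2<t_3$ be the integer parameters of three of them, and let $S_1,S_2,S_3$ be the values of $S$ appearing in \eqref{near}. At some intermediate point,
$$(t_3-t_2)S_1-(t_3-t_1)S_2+(t_2-t_1)S_3=\tfrac12(t_2-t_1)(t_3-t_2)(t_3-t_1)\,\pa_\ee^2S .$$
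The right side is $o(1)$, and the left side is within $2C_N(t_3-t_1)h$ of $\pi\bZ$. The multiple of $\pi$ in question must therefore be zero. This gives $(t_2-t_1)(t_3-t_2)\le C_N'$, so the number of $N'$-neighbors is bounded independently of $N'$. Two applications of (N3) show that $B'$ is negligible.

This completes the proof of Proposition \ref{ball}. $\Box$

\section{Proof of Theorem \ref{pos}}

\begin{prop}\label{coef}
Let $\Gamma_1$ be a nonempty open subset of the lateral boundary, and let $T_0>0$. There is $C$ such that every finite sum
$$U(x,\theta,t)=\sum_{\xi\in\Lambda}c_\xi\,e^{i(anx+m\theta+\mu(\tau)t)}$$
satisfies, for all $\xi\in\Lambda$,
$$|c_\xi|\le C\exp\Big(C|\tau|^{\al_L}+\frac{\rho T_0}2|\tau|^\al\Big)\,\|U\|_{L^2(\Gamma_1\times(0,T_0))}.$$
\end{prop}

\noindent\textbf{Proof:} Use the variables $z=(ax,\theta,t)$. Choose $\delta\le1/3$, and a point $z_0$ with time coordinate $3\delta$, such that the cube $z_0+(-3\delta,3\delta)^3$ lies in the observation region. Then $6\delta\le T_0$. Put $\ep=c_0\delta/3$.

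There is $M$ such that the inequality
\begin{equation}\label{small}
\cC_\delta(B(\xi_0,R))<\ep R
\end{equation}
holds with $R=Mk^\gamma$ for all but finitely many $\xi_0$. Otherwise, for each integer $M$ we could pick an exception with $\log k\ge M$, contradicting Proposition \ref{ball}.

For a fixed $\xi_0$, \eqref{small} holds for all large $R$. Indeed, $n$, $m$ and $s$ are all $O(\sqrt R)$ on the ball, so Lemma \ref{cost} i) and ii) bound the cost by $O(\sqrt R)$.

Hence, given any $R_0\ge1/\ep$, we can assign to each $\xi_0$ a radius $R\ge R_0$ satisfying \eqref{small}, with $R=Mk^\gamma$ apart from finitely many exceptions.

Let $F_0\in\mathcal F_\delta$ be a function as in the definition of the cost of $B(\xi_0,R)$, with $\|F_0\|\le e^{\ep R}$. Put $P=\lfloor\ep R\rfloor$ and
$$F(\zeta)=F_0(\zeta)\,\phi(\zeta)\prod_{l=1}^3\Big(\sinc\frac{\delta\zeta_l}P\Big)^P .$$
This is the transform of a function $\chi$ supported in $[-3\delta,3\delta]^3$, with $\|\chi\|_{L^2}\le Ce^{\ep R}$.

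Suppose $|\xi-\xi_0|>R$. By \eqref{mu}, one coordinate of $\zeta=\hat\xi-\hat\xi_0$ satisfies $|\delta\zeta_l/P|\ge3$. Since $|\sinc z|\le e^{|\Im z|}\min(1,1/|z|)$ and $3^{-P}e^{\ep R}\le3$, we get from \eqref{mu} and \eqref{gev} that
$$|F(\hat\xi-\hat\xi_0)|\le C\exp\big(2|\xi-\xi_0|^\al-c|\xi-\xi_0|^\sigma\big),$$
with constants independent of $\xi_0$ and $R$. Moreover,
$$\int U(z_0+z)\,e^{-i\hat\xi_0\cdot(z_0+z)}\chi(z)\,dz=c_{\xi_0}+\sum_{|\xi-\xi_0|>R}c_\xi\,e^{i(\hat\xi-\hat\xi_0)\cdot z_0}F(\hat\xi-\hat\xi_0).$$
The left side is at most $C\exp(\ep R+6\delta\,\Im\mu(\tau_0))\|U\|$ in modulus. Set
$$d_\xi=|c_\xi|\exp\big(-\ep M|\tau|^{\al_L}-6\delta\,\Im\mu(\tau)\big).$$
Using \eqref{mu} to compare the weights at $\xi$ and $\xi_0$, we obtain
$$d_{\xi_0}\le C_{R_0}\|U\|+C\max_\xi d_\xi\sum_{|\xi-\xi_0|>R_0}\exp\big(5|\xi-\xi_0|^\al+\ep M|\xi-\xi_0|^{1/3}-c|\xi-\xi_0|^\sigma\big).$$
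Since $\sigma>\max(\al,1/3)$ and $\Lambda$ is separated, we can choose $R_0$ so that the last term is at most $\frac12\max d_\xi$ for every $\xi_0$. Then $\max d_\xi\le2C_{R_0}\|U\|$, which proves the proposition. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{pos}:} By \eqref{trace}, $\pa_rw$ is a sum of the kind in Proposition \ref{coef}, and its coefficients are constant multiples of $jc_\f^\pm$. So, for $T\ge T_0$, the left side of \eqref{obs} is at most
$$C\,\|\pa_rw\|^2_{L^2(\Sigma_1)}\sum_\f\om\,\exp\big(2C\om^{\al_L}-\rho(T-T_0)\om^\al\big),$$
where $C$ depends on $T_0$ but not on $T$. The number of eigenvalues below $\om$ grows polynomially. If $\al>\al_L$, the series converges with $T_0=T/2$. If $\al=\al_L$, it converges with $T_0=1$ whenever $T>1+2C/\rho$. In both cases \eqref{obs} holds. $\Box$

\section{Proof of Theorem \ref{neg}}

To obtain exponentially small traces, we need the eigenvalues to depend holomorphically on their indices. The following form of Debye's approximation is proved in the appendix.

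\begin{lemma}\label{deb}
Let $0\le m_*<1$. There is a complex neighborhood $\mathcal U$ of $(m_*,1)$ such that, for large real $K$, there is a holomorphic function $\Theta$ on $K\mathcal U$ with the following properties: $\Theta=\Phi+O(1/K)$, and $J_\nu(j)=0$ whenever $\Theta(\nu,j)\in\pi(\bZ-\frac14)$.
\end{lemma}

\subsection{A flat lattice direction}

We choose $\ee=(p,q)$, an integer $l$, and values $\beta_*,v_*$ at which $G=\pi l$ and $y^2=p^2$.

For a circle, take $(p,q)=(1,0)$ and $l=-1$. Let $\beta_*\in(0,\pi/4)$ solve $\pi^2\cos2\beta=a^2\sin^4\beta$, and let $v_*=\pi/\sin\beta_*$. With $\theta_0=ax_0$, the circle is described by \eqref{Z}.

For helices, take $p,q$ as in \eqref{Z}, and let $\beta_*=\pi/2$, $v_*=\pi b_1$, $l=-pb_1-q/2$.

Put $n_*=v_*/a^2$, $m_*=\cos\beta_*$ and $\Phi_*=\Phi(m_*,1)$. Define holomorphic functions near $z=0$ by
$$\Phi(m_*+qz,\kappa(z))=\Phi_*+\pi lz,\qquad\kappa(0)=1,\qquad h(z)=a^2(n_*+pz)^2+\kappa(z)^2 .$$
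Then $S(n_*+pz,m_*+qz,h(z))=\Phi_*+\pi lz$. Since $S_\tau>0$, the function $h(z)-h(0)$ vanishes at $0$ to the same order as
$$S(n_*+pz,m_*+qz,h(0))-\Phi_*-\pi lz .$$
By \eqref{ids}, this order is $\varkappa=3$ for a circle, because $\cot\beta_*\ne0$. It is $\varkappa=4$ for helices, because $\cot\beta$ then has a simple zero along the line. Thus
\begin{equation}\label{flat}
h'(z)=h_0z^{\varkappa-1}(1+O(z)),\qquad h_0\in\mathbb R\setminus\{0\}.
\end{equation}
In this section we put $\gamma=(\varkappa-2)/(\varkappa-1)=2\al_Z$.

Let $K\to\infty$ through $\bN/m_*$ for a circle, and through $\pi(\bN-\frac14)$ for helices. In either case there is $z_1\in[0,1)$ such that, for all $z\in z_1+\bZ$,
$$m(z):=Km_*+qz\in\bZ,\qquad K\Phi_*+\pi lz\in\pi(\bZ-\tfrac14).$$
(For helices, $m_*=0$, $\Phi_*=1$ and $z_1=0$.) Choose $d\in[-1,1]$, with $dh_0\le0$, so that $n(z):=Kn_*+d+pz$ is also an integer on $z_1+\bZ$.

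By Lemma \ref{deb} and Rouch\'e's theorem, for $|z|\le cK$ the equation $\Theta(m(z),j)=K\Phi_*+\pi lz$ has a holomorphic solution
$$j(z)=K\kappa(z/K)+O(1/K).$$
For $z\in z_1+\bZ$, the number $j(z)$ is a zero of $J_{m(z)}$. It is therefore real, and it is positive. Put $\om(z)=a^2n(z)^2+j(z)^2$. Then
$$\om(z)=\om_0(z)+2a^2dKn_*+O(1),\qquad \om_0(z)=K^2h(z/K)+2a^2dpz .$$
By \eqref{flat} and the sign of $d$, the derivative $\om_0'$ has a real zero in $[0,CK^\gamma]$. Let $z_2\in z_1+\bZ$ be within distance $1$ of that zero. For $|z|\le C'K^\gamma$ we have
$$\om_0''(z)=h''(z/K)=O(K^{(\gamma-1)(\varkappa-2)})=O(K^{-\gamma}).$$
Also, $\la^+$ is holomorphic with bounded derivative on a disk of radius $cK^2$ about $\om(z_2)\asymp K^2$. So $\la(z)=\la^+(\om(z_2+z))$ is holomorphic for $|z|\le K^\gamma$, and there
\begin{equation}\label{slow}
|\la(z)-\la(0)|\le C(1+|z|^2K^{-\gamma}).
\end{equation}

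\subsection{The wave packet}

Since $\overline{\Gamma_1}$ misses $Z$, there is $\eta\in(0,1/2)$ such that both phases $\psi=q\theta\pm pax-\theta_0$ satisfy
$$|1+e^{i\psi}|\le2-4\eta\quad\text{on }\Gamma_1 .$$
Let $P=\lfloor c_1K^\gamma/(1+T)\rfloor$, where $c_1>0$ is small and independent of $T$ and $K$. For $0\le k\le P$, let $\f_k$ be the function \eqref{eig} with parameters $n(z_2+k)$, $m(z_2+k)$, $j(z_2+k)$. At most one $\f_k$ is zero, namely one with $n=0$. The others are orthonormal eigenfunctions: for a circle the values of $n$ are positive and distinct, and for helices the values of $m$ are distinct. Set
$$w=2^{-P}\sum_{k=0}^P\binom Pk\frac{e^{-ik\theta_0}}{j(z_2+k)}\,e^{\la(k)t}\f_k .$$
At least two of the numbers $2^{-P}\binom Pk$ are at least $1/(2P+2)$. So the left side of \eqref{obs} is at least
\begin{equation}\label{low}
cP^{-2}\exp(-CTK^{2\al}),
\end{equation}
with $C$ independent of $T$.

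We now estimate the trace. Fix $t\in[0,T]$ and let $Y(z)=e^{t\la(z)}$. Since $\Re\la(0)\le0$, \eqref{slow} shows that, if $c_1$ is small enough,
$$|Y(z)|\le C_Te^{\eta P/2}\qquad\text{for }|z|\le2P/\eta .$$
Apply Cauchy's estimates on disks of radius $P/\eta$ centered on $[0,P]$. For $k\le P$, they give $|Y^{(k)}|\le C_T\eta^ke^{\eta P/2}$ on $[0,P]$. Let $\mathsf D$ be the forward difference operator with step $1$. Then $\mathsf D^kY(0)$ is an average of $Y^{(k)}$ over $[0,k]$, so it obeys the same bound. Hence, on $\Gamma_1$,
\begin{align*}
\Big|\sum_{k=0}^P\binom Pke^{ik\psi}Y(k)\Big|
&=\Big|\big((1+e^{i\psi})+e^{i\psi}\mathsf D\big)^PY(0)\Big|\\
&\le C_T(2-3\eta)^Pe^{\eta P/2}\le C_T2^Pe^{-\eta P}.
\end{align*}
By \eqref{trace}, $\pa_rw$ is $2^{-P}$ times a combination of two such sums, with bounded coefficients. So the right side of \eqref{obs} is at most $C_Te^{-2\eta P}$.

Comparing this with \eqref{low}, we see that \eqref{obs} implies
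$$\frac{2\eta c_1}{1+T}\,K^{2\al_Z}\le CTK^{2\al}+O(\log K)\qquad\text{as }K\to\infty .$$
This is impossible if $\al<\al_Z$. If $\al=\al_Z$, it forces $T(1+T)\ge2\eta c_1/C$. Theorem \ref{neg} is proved. $\Box$

\medskip
\noindent\textbf{Remark 1.} Proposition \ref{coef} and the packet construction remain valid for $\rho=0$. So for every nonempty open $\Gamma_1$ in the lateral boundary, and every $T>0$, there is $C$ such that
$$\|\exp(-CA^{\al_L})w^0\|_{L^2(\Omega)}\le C\,\|\pa_re^{itA}w^0\|_{L^2(\Sigma_1)}\qquad\text{for }w^0\in X^1 .$$
If $\overline{\Gamma_1}$ misses a set $Z$ with $\al_Z=\al_L$, the exponent $\al_L$ cannot be lowered.

\medskip
\noindent\textbf{Remark 2.} For the plate on the disk $D$, the variable $n$ is absent. The proof of Lemma \ref{planes} needs only $R\to\infty$, so it gives Proposition \ref{ball} with $\gamma=0$, and Section 4 then applies with $\al_L$ replaced by $0$. Hence, for $0<\al<1$ and $0<\rho<2$, the disk is null controllable from any open arc in any time. This recovers the controllability assertion of \cite[Theorem 4]{AE}, though not its bound on the cost. It also shows that the positive threshold on the cylinder is not inherited from its cross-section.

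\section{Appendix}

As a function of $\Phi=\Phi(m,K)$, the quantity $\mathcal W=(K^2-m^2)^{1/4}J_m(K)$ satisfies
\begin{equation}\label{LG}
\mathcal W''+(1+\Psi)\mathcal W=0,\qquad\Psi=\frac{K^2(K^2+4m^2)}{4(K^2-m^2)^3}.
\end{equation}
The same is true with $J_m$ replaced by any solution of Bessel's equation.

\medskip
\noindent\textbf{Proof of Lemma \ref{bes}, i) and ii):} For $K>m\ge0$, \eqref{Phi} gives $0\le\Psi\le5/(4\Phi^2)$. The Pr\"ufer angle $\vartheta$, defined by $\tan\vartheta=\mathcal W/\mathcal W'$, satisfies $\vartheta'=1+\Psi\sin^2\vartheta$. By Hankel's asymptotics, we may normalize it so that $\vartheta-\Phi\to\pi/4$ as $K\to\infty$.

McMahon's formula $j_{m,s}=\pi(s+\frac m2-\frac14)+o(1)$, see \cite{W}, shows that $\vartheta=\pi s$ at $j_{m,s}$ for large $s$. This then holds for all $s$, since $\vartheta$ is increasing and all positive zeros exceed $m$. Therefore, at $j_{m,s}$,
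$$0\le\Phi-\pi(s-\tfrac14)=\int_\Phi^\infty\Psi\sin^2\vartheta\le\frac5{4\Phi}\le\frac5{3\pi s}.$$
This proves i); the gap between consecutive zeros follows from $\Phi_K\le1$.

The number $j_{m,s}^2$ is the $s$-th min--max value in $L^2((0,1),r\,dr)$ of the form
$$\mathfrak q_m(u)=\int_0^1(|u'|^2+m^2r^{-2}|u|^2)\,r\,dr,\qquad u(1)=0 .$$
Part ii) follows from $\mathfrak q_m(u)+(m'^2-m^2)\|u\|^2\le\mathfrak q_{m'}(u)\le(m'/m)^2\mathfrak q_m(u)$. $\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{deb}:} Take $\mathcal U$ so small that $|\nu/j|\le c<1$ and $|\arg j|<\pi/8$ on $K\mathcal U$. Consider the two rays $j+te^{\pm i\pi/4}$, $t\ge0$. The bound on $|\nu/j|$ persists along them, so $\Phi_j=\sqrt{1-\nu^2/j^2}$ has argument in $(-\pi/4,\pi/4)$. Hence $\pm\Im\Phi$ increases along the corresponding ray. By \eqref{LG}, $\int|\Psi\,d\Phi|=O(1/K)$ on each ray.

We apply the Liouville--Green error bound \cite[Chapter 6, Theorem 11.1]{O}. It states that, along such a path, the recessive solution of \eqref{LG} is a constant multiple of $e^{\pm i\Phi}(1+\varepsilon)$, where $|\varepsilon|\le\exp(\int|\Psi\,d\Phi|)-1$ and the integral is taken to infinity. Hankel's asymptotics identify the recessive solutions and the constants. We obtain
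$$H_\nu^{(1),(2)}(j)=\sqrt{2/\pi}\,(j^2-\nu^2)^{-1/4}e^{\pm i(\Phi(\nu,j)-\pi/4)}\big(1+O(1/K)\big)$$
uniformly on $K\mathcal U$. So a holomorphic branch of
$$\Theta=\frac\pi4+\frac1{2i}\log\frac{H_\nu^{(1)}(j)}{H_\nu^{(2)}(j)}$$
equals $\Phi+O(1/K)$. If $\Theta\in\pi(\bZ-\frac14)$, the quotient equals $-1$, and so $2J_\nu=H_\nu^{(1)}+H_\nu^{(2)}=0$. $\Box$

\end{document}
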